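# When do sampling weights help? The reconstruction risk of Gaussian multivariate functional principal component analysis for endogenously stratified data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the excess reconstruction error of multivariate functional principal component analysis (MFPCA) with $J$ components, computed from $N$ curves stratified on a binary outcome of known prevalence. The population is Gaussian with polynomially decaying eigenvalues and a gap at $J$, the curves are fully observed, and $J\to\infty$, $J/N\to0$. The outcome may depend on the curves in any way. We find the worst-case risk of weighted, unweighted and partly weighted MFPCA, with exact constants. Under a non-proportional design, weighting lowers the worst-case risk below an explicit multiple of $N^{3/5}$ components, and raises the risk for every outcome when $J\gg N^{3/5}$. Over all estimators, the transition occurs at $\sqrt N$. Weighted MFPCA is asymptotically minimax when $J\ll\sqrt N$. When $J\gg\sqrt N$, applying the weights only near the $J$-th component removes the design effect and is asymptotically minimax.

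**Key words:** choice-based sampling; case-control; multivariate functional principal components; design effect; minimax risk.

**AMS 2010 Mathematics Subject Classification:** 62D05; 62H25; 62C20.

## 1. Introduction

In a case-control or choice-based study, the share $H$ of cases in the sample usually differs from their share $Q$ in the population. The standard remedy is to weight the two strata (Manski and Lerman (1977)). It removes the bias, at the price of a variance inflation known as the design effect (Kish (1965)).

For functional data, design-weighted principal components were studied by Cardot *et al.* (2010) and, under choice-based sampling, by Ahmed *et al.* (2018). Agonkoui *et al.* (2023) brought the weights into the MFPCA of Happ and Greven (2018). They obtained convergence rates, and compared the weighted and unweighted methods numerically through their reconstruction errors. Their comparison raises a theoretical question: *for how many components do the weights improve the reconstruction of the population, if nothing is known about the outcome?*

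For random samples, the excess reconstruction error has been analyzed by Reiss and Wahl (2020), Milbradt and Wahl (2020) and El Hanchi *et al.* (2025). Its first-order expression at fixed $J$ is known from these works, and Wahl (2021) gives minimax lower bounds up to a constant factor. Sampling bias does not arise there.

The trade-off between weighted and unweighted estimators has mostly been studied for a fixed number of parameters; see Elliott and Little (2000), Scott and Wild (2002) and Lumley (2017). In the secondary analysis of case-control data, efficiency is typically recovered by modelling the outcome (Lin and Zeng (2009)).

In this paper the population is Gaussian with a polynomial spectrum, the outcome is not modelled, and $1\ll J\ll N$. In units of the $J$-th eigenvalue, sampling noise costs a multiple of $J^2/N$. We show that ignoring the design costs at worst a further explicit multiple of $J^{1/3}$. The two terms balance at $J\asymp N^{3/5}$. We then show that no estimator avoids the design effect when $J\ll\sqrt N$, whereas a simple one avoids it entirely when $J\gg\sqrt N$. To our knowledge, the bias term and both transitions are new.

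Section 2 presents the sampling scheme and the estimators. Section 3 states the results, and Section 4 evaluates the constants. The proofs are in the appendix.

## 2. Multivariate Functional Principal Component Analysis under Choice-Based Sampling

Let $X=(X_1,\dots,X_P)^\top$ be a centered random element of $\mathcal H=\mathcal L^2(I_1)\times\dots\times\mathcal L^2(I_P)$, with scalar product $\langle\langle f,g\rangle\rangle=\sum_p\int_{I_p}f_pg_p$. For operators, $\langle A,B\rangle=\operatorname{tr}(A^*B)$, and $\|\cdot\|_{HS}$, $\|\cdot\|_{op}$ are the Hilbert–Schmidt and operator norms.

### 2.1. Sampling context

The outcome $Y\in\{0,1\}$ has known prevalence $Q=\mathbb P(Y=1)\in(0,1)$. Fix $H\in(0,1)$. We observe, independently, $N_1=HN$ curves from the law of $X$ given $Y=1$, and $N_0=(1-H)N$ curves from its law given $Y=0$. Rounding to integers plays no role.

### 2.2. Karhunen-Loève representation and reconstruction error

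The covariance operator $\Gamma=\mathbb E[X\otimes X]$ has eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$ and an orthonormal basis of eigenfunctions $(\phi_j)$. We write
$$X=\sum_j\sqrt{\lambda_j}\,Z_j\phi_j .$$
Let $\Pi_J$ be the orthogonal projector onto the span of $\phi_1,\dots,\phi_J$. The excess reconstruction error of an orthogonal projector $\Pi$ of rank $J$ is
$$\mathcal E(\Pi)=\mathbb E\|X-\Pi X\|^2-\mathbb E\|X-\Pi_JX\|^2=\langle\Gamma,\Pi_J-\Pi\rangle .$$
The risk of an estimator is $\mathcal R(\hat\Pi)=\mathbb E\,\mathcal E(\hat\Pi)$.

### 2.3. Empirical MFPCA

For a working prevalence $q\in(0,1)$, put
$$\hat\Gamma_q=\frac q{N_1}\sum_{n:\,Y_n=1}X^{(n)}\otimes X^{(n)}+\frac{1-q}{N_0}\sum_{n:\,Y_n=0}X^{(n)}\otimes X^{(n)} .$$
Let $\hat\Pi_q$ project onto its first $J$ eigenfunctions. Then $\hat\Pi_Q$ is the weighted MFPCA of Agonkoui *et al.* (2023), and $\hat\Pi_H$ is the classical MFPCA. In both cases the mean is known, and no smoothing or univariate truncation is applied.

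For $\sqrt N\ll J\ll N$ we also introduce a *window estimator*. Set
$$a=\max\{(N/J^2)^{1/8},(J/N)^{1/8}\}.$$

**Step 1.** Set aside a fraction $a$ of each stratum, and compute from it the weighted operator $\tilde\Gamma$, with $q=Q$.

**Step 2.** Let $V$ project onto the eigenfunctions of $\tilde\Gamma$ with indices $J-\lceil aJ\rceil+1,\dots,J+\lceil aJ\rceil$. Let $F=1-V$, where $1$ denotes the identity.

**Step 3.** From the remaining curves, compute
$$\hat\Gamma_{\rm w}=\hat\Gamma_Q+F(\hat\Gamma_H-\hat\Gamma_Q)F .$$

**Step 4.** Let $\hat\Pi_{\rm w}$ project onto the first $J$ eigenfunctions of $\hat\Gamma_{\rm w}$.

The weights are thus used only for covariances involving one of the $o(J)$ components near the cut-off.

## 3. Asymptotic Properties

We use the following assumptions.

- **(H1)** $X$ is Gaussian.
- **(H2)** $\lambda_j=c_*j^{-\alpha}(1+O(1/j))$ for some $c_*>0$ and $\alpha>1$.
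- **(H3)** $J=J_N\to\infty$, $J/N\to0$, and $\lambda_J-\lambda_{J+1}\ge c_0\lambda_J/J$ for some $c_0>0$.

Assumption (H2) allows multiple eigenvalues. It holds with $\alpha=2$ for $P$ independent Brownian motions on intervals of any lengths. Under (H2), the gap condition in (H3) holds for at least one $J$ in every sufficiently long block of consecutive integers, provided $c_0$ is small.

Fix $(\lambda_j)$, $Q$ and $H$. Let $\mathcal M$ be the set of all laws of $(X,Y)$ satisfying (H1), with these eigenvalues and this prevalence. The eigenfunctions and the conditional law of $Y$ given $X$ are arbitrary.

Let $\gamma_Q$ be the standard normal density evaluated at its $Q$-quantile. Define
$$D(q)=\frac{q^2}H+\frac{(1-q)^2}{1-H}=1+\frac{(q-H)^2}{H(1-H)},\qquad \kappa(q)=\frac{\sqrt2\,\gamma_Q\,|q-Q|}{Q(1-Q)},$$
$$v_\alpha=\int_0^1\!\!\int_1^\infty\frac{dy\,dx}{y^\alpha-x^\alpha},\qquad b_\alpha=\Big(\frac9{4\alpha}\Big)^{1/3}.$$
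The substitution $x=ty$ gives $v_\alpha=\pi\cot(\pi/\alpha)/(\alpha(\alpha-2))$ for $\alpha\ne2$, and $v_2=\pi^2/8$. The design effect is $D=D(Q)$.

**Theorem 1 (Worst-case risk).** *Assume (H1)–(H3) and fix $q\in(0,1)$. Put $s=J^2/N+\kappa(q)^{4/3}J^{1/3}$. Then*
$$\sup_{\mathcal M}\mathcal R(\hat\Pi_q)=(1+o(1))\,\lambda_J\Big\{v_\alpha D(q)\frac{J^2}N+b_\alpha\,\kappa(q)^{4/3}J^{1/3}\Big\},$$
$$\inf_{\mathcal M}\mathcal R(\hat\Pi_q)\ge\lambda_J\Big\{v_\alpha D(q)\frac{J^2}N-o(s)\Big\}.$$
*In particular, $\mathcal R(\hat\Pi_Q)\sim Dv_\alpha\lambda_JJ^2/N$ uniformly on $\mathcal M$.*

The first term is the familiar variance term, multiplied by $D(q)$. The second is the price of incorrect weights. The least favourable outcomes depend on $J$: they threshold a quadratic form in about $J^{2/3}$ scores around the cut-off, and make these components change sides.

The best possible reconstruction error is asymptotic to $J\lambda_J/(\alpha-1)$. Relative to it, the bias therefore costs $O(J^{-2/3})$, whatever the outcome.

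**Corollary 1 (When the weights help).** *Assume (H1)–(H3) and $H\ne Q$. Put*
$$\zeta_*=\Big(\frac{b_\alpha\,\kappa(H)^{4/3}}{v_\alpha(D-1)}\Big)^{3/5}.$$

*(i) If $J/N^{3/5}\to0$, then $\sup_{\mathcal M}\mathcal R(\hat\Pi_H)/\sup_{\mathcal M}\mathcal R(\hat\Pi_Q)\to\infty$.*

*(ii) If $J/N^{3/5}\to\zeta\in(0,\infty)$ and $q=Q+t(H-Q)$ with $0\le t\le1$, then*
$$\frac{\sup_{\mathcal M}\mathcal R(\hat\Pi_q)}{v_\alpha\lambda_JJ^2/N}\to1+(D-1)\big\{(1-t)^2+(\zeta_*/\zeta)^{5/3}t^{4/3}\big\}.$$
*Hence the weighted method has the smaller limit if $\zeta<\zeta_*$, and the unweighted method if $\zeta>\zeta_*$. Some $t\in(0,1)$ improves on both.*

*(iii) If $J/N^{3/5}\to\infty$, then $\mathcal R(\hat\Pi_H)/\mathcal R(\hat\Pi_Q)\to1/D<1$ uniformly on $\mathcal M$.*

Now let $\mathcal R^*=\inf_{\hat\Pi}\sup_{\mathcal M}\mathcal R(\hat\Pi)$. The infimum runs over all estimators with values in the rank-$J$ orthogonal projectors, including those that use $(\lambda_j)$.

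**Theorem 2 (Minimax design effect).** *Assume (H1)–(H3).*

*(i) If $J^2/N\to0$, then $\mathcal R^*\sim D\,v_\alpha\lambda_JJ^2/N$, and $\hat\Pi_Q$ attains this risk.*

*(ii) If $J^2/N\to\infty$, then $\mathcal R^*\sim v_\alpha\lambda_JJ^2/N$, and $\hat\Pi_{\rm w}$ attains this risk.*

The risk in (ii) is that of a simple random sample of size $N$. Suppose $H\ne Q$ and $\sqrt N\ll J\ll N^{3/5}$. Then the window estimator improves on weighted MFPCA by the factor $D$, and on classical MFPCA by an unbounded factor in the worst case.

## 4. Numerical illustration

Table 1 evaluates the constants for a Brownian-type spectrum and a balanced sample, at three prevalences used by Agonkoui *et al.* (2023). These are asymptotic constants, not simulation results.

**Table 1.** Constants for $\alpha=2$ and $H=0.5$.

| $Q$ | $D$ | $\kappa(H)$ | $\zeta_*$ |
|---|---|---|---|
| 0.10 | 1.64 | 1.10 | 1.28 |
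| 0.30 | 1.16 | 0.47 | 1.48 |
| 0.85 | 1.49 | 0.91 | 1.28 |

For $Q=0.10$, the two classical methods exchange ranks at $J\approx1.28\,N^{3/5}$. When $\sqrt N\ll J\ll N$, the window estimator reduces the excess risk of weighted MFPCA asymptotically by $1-1/D\approx39\%$.

## 5. Conclusion

Under (H1)–(H3), an outcome can distort the Gaussian covariance structure only by a bounded amount in total, while sampling noise accumulates over about $J^2$ pairs of components. This is why full weighting is optimal for $J\ll\sqrt N$ and wasteful for $J\gg\sqrt N$.

When $J^2/N$ has a finite positive limit, our proofs only place the minimax design effect in $[1,D]$; its value remains open. We have not treated fixed $J$, non-Gaussian populations, discretely observed curves or univariate truncation.

## Appendix.

Constants $c,C>0$ may change from line to line. They depend only on $(\lambda_j),c_0,Q,H,q$, unless a subscript indicates otherwise. All statements are for $N$ large and are uniform on $\mathcal M$. Entries $A_{jk}$ refer to the basis $(\phi_j)$.

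**Normalization.** We divide $\Gamma$ by $(\lambda_J+\lambda_{J+1})/2\sim\lambda_J$. Thus $\lambda_{J+1}<1<\lambda_J$ and $\lambda_j=(J/j)^\alpha(1+O(1/j+1/J))$. Put
$$g_j=|\lambda_j-1|,\quad \eta=(J/N)^{3/4},\quad h_j=g_j+\eta,\quad G=|\Gamma-1|+\eta,\quad d_j=\min\{1,|j-J-\tfrac12|/J\}.$$
Assumption (H2), together with (H3) when $|j-J|$ is bounded, gives
$$g_j\ge c(1+\lambda_j)d_j,\qquad \sum_j\frac{\lambda_j}{1+\lambda_j}\le CJ. \tag{1}$$
Let $w_j=(1+\lambda_j)^{-1}d_j^{-1/2}$. For $j\le J<k$ we have $\lambda_j-\lambda_k=g_j+g_k$. Treating $j\le J/2$ and $j>J/2$ separately, we get from (1)
$$(\lambda_j-\lambda_k)^{-1}\le Cw_jw_k,\qquad \sum_j\lambda_jw_j\le CJ. \tag{2}$$

For fixed $\delta\in(0,1/4)$, let $m=\lfloor\delta J\rfloor$ and define the index sets
$$\mathcal A=(\delta J,J-m],\qquad\mathcal W=(J-m,J+m],\qquad\mathcal B=(J+m,J/\delta].$$
Put $\ell_{jk}=\lambda_j\lambda_k/(\lambda_j-\lambda_k)$. By Riemann sums, $J^{-2}\sum_{\mathcal A\times\mathcal B}\ell_{jk}$ converges to a limit $v_\alpha(\delta)$, and $v_\alpha(\delta)\uparrow v_\alpha$ as $\delta\downarrow0$. By (2),
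$$\sum_{j\le J<k,\ (j,k)\notin\mathcal A\times\mathcal B}\ell_{jk}\le C(\sqrt\delta+\delta^{\alpha-1})J^2. \tag{3}$$

For a rank-$J$ projector $\Pi$, write $\Delta=\Pi-\Pi_J$ and $x_j=\|\Delta\phi_j\|^2\in[0,1]$. Then $x_j=1-\Pi_{jj}$ for $j\le J$, and $x_j=\Pi_{jj}$ for $j>J$. Also $\sum_{j\le J}x_j=\sum_{j>J}x_j$. As in Lemma 2.6 of Reiss and Wahl (2020), it follows that
$$\mathcal E(\Pi)=\sum_jg_jx_j=\sum_{j,k}\frac{g_j+g_k}2\Delta_{jk}^2\ge\sum_{j\le J<k}(\lambda_j-\lambda_k)\Delta_{jk}^2. \tag{4}$$

A *leading projector* of a compact self-adjoint operator $S$ is a maximizer of $\langle S,\Pi\rangle$ over rank-$J$ projectors. Call $S$ *regular* if $c\Gamma-C\le S\le C(\Gamma+1)$.

If $\Pi$ is a leading projector of a regular $S$, the min-max principle gives $S\le C(\lambda_{J+1}+1)$ on the range of $1-\Pi$. Hence $\Pi$ belongs to
$$\mathcal P=\{\Pi:\ \|\Gamma^{1/2}(1-\Pi)\|_{op}\le C_1\}$$
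for a fixed constant $C_1$.

**Lemma 1.** *Let $\Pi$ have rank $J$, and write $\mathcal E=\mathcal E(\Pi)$.*

*(a) $\|\Delta\|_{HS}\le C(J^{1/3}+\mathcal E)$ and $\operatorname{tr}(G\Delta^2)\le2\mathcal E+J^2/N$.*

*(b) If $\Pi\in\mathcal P$, then $\|G^{1/2}\Delta G^{1/2}\|_{HS}^2\le C(\mathcal E+J^2/N)$.*

*(c) If $R$ is self-adjoint and $\pm R\le\rho G$, then*
$$|\langle R,\Delta\rangle|\le\rho\Big(2\mathcal E+\frac{J^2}N\Big)+2\sqrt{\mathcal E}\Big(\sum_{j\le J<k}\frac{R_{jk}^2}{\lambda_j-\lambda_k}\Big)^{1/2}.$$

**Proof.** (a) For $0<y<c$, at most $CJy$ indices satisfy $g_j\le y$, by (1). So $\|\Delta\|_{HS}^2\le CJy+\mathcal E/y$. Take $y=J^{-1/3}$ for the first claim. For the second, take $y=(J/N)^{1/2}$ in $\operatorname{tr}(G\Delta^2)=\mathcal E+\eta\|\Delta\|_{HS}^2$.

(b) Since $h_k\le2$ for $k>J$, the entries with an index above $J$ contribute at most $4\operatorname{tr}(G\Delta^2)$. The others form, up to sign, the nonnegative matrix $(\sqrt{h_jh_k}\,(1-\Pi)_{jk})_{j,k\le J}$. Its operator norm is at most $C_1^2$, because $h_j\le\lambda_j$ for $j\le J$. Its trace is at most $\operatorname{tr}(G\Delta^2)$. The product of these two bounds its squared Hilbert–Schmidt norm.

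(c) Relative to $\Pi_J$, the two diagonal blocks of $\Delta$ are, up to sign, those of the nonnegative operator $\Delta^2$. They contribute at most $\rho\operatorname{tr}(G\Delta^2)$. For the off-diagonal blocks, use the Cauchy–Schwarz inequality and (4). $\square$

We next describe the bias. Put $M_{jk}=\mathbb E[Y(Z_jZ_k-\mathbf 1_{j=k})]$. Conditioning on $Y$ gives
$$\Gamma_q:=\mathbb E\hat\Gamma_q=\Gamma+\Gamma^{1/2}K\Gamma^{1/2},\qquad K=\frac{q-Q}{Q(1-Q)}M .$$
The weights are bounded above and below, so $c\Gamma\le\Gamma_q\le C\Gamma$. For a finite symmetric matrix $A$, let $T_A=\sum A_{jk}(Z_jZ_k-\mathbf 1_{j=k})$, and write $\kappa=\kappa(q)$.

The constant $\sqrt2\gamma_Q$ in the next lemma also appears in Heilman (2015), as the limit for high-dimensional balls.

**Lemma 2.** *We have $\|M\|_{HS}\le\sqrt2$ and*
$$|\langle K,A\rangle|\le\kappa\|A\|_{HS}+C\|A\|_{op}.$$
*If $q\neq Q$, $A\ne0$, and $Y$ indicates that $\operatorname{sign}(q-Q)T_A$ exceeds its $(1-Q)$-quantile, then $\langle K,A\rangle\ge\kappa\|A\|_{HS}-C\|A\|_{op}$.*

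**Proof.** We have $\langle M,A\rangle=\mathbb E[YT_A]$ and $\operatorname{Var}T_A=2\|A\|_{HS}^2$. This proves the first claim.

Next, $\mathbb E[YT_A]$ is at most the integral of the quantile function of $T_A$ over $(1-Q,1)$, with equality for the threshold outcome.

We use Esseen's mean central limit theorem (see Goldstein (2010)). For a sum of independent centered variables $\xi_i$ with total variance $\sigma^2$, it bounds the Wasserstein-1 distance to $\mathcal N(0,\sigma^2)$ by $\sum\mathbb E|\xi_i|^3/\sigma^2$. This distance equals the $L^1$ distance between the quantile functions.

After diagonalizing $A$, the bound is at most $C\|A\|_{op}$. The corresponding Gaussian integral is $\sqrt2\gamma_Q\|A\|_{HS}$. Apply this to $A$ and to $-A$. $\square$

Write $\Xi=\Xi_q=\hat\Gamma_q-\Gamma_q$ for the noise. The law of $X$ in either stratum has a bounded density with respect to its population law. Therefore, for fixed $f,g\in\mathcal H$,
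$$\mathbb E\langle\langle\Xi f,g\rangle\rangle^2\le\frac CN\|\Gamma^{1/2}f\|^2\|\Gamma^{1/2}g\|^2. \tag{5}$$

**Lemma 3.** *Let $A$ be a bounded operator with $\|A\Gamma A^*\|_{op}\le u$ and $\operatorname{tr}(A\Gamma A^*)\le r$. For $t\ge1$, put $y=(r+tu)/N$. With probability at least $1-2e^{-t}$,*
$$\|A\Xi A^*\|_{op}\le C(\sqrt{uy}+y).$$

**Proof.** We use the bound of Dirksen (2015); see also Koltchinskii and Lounici (2017). Let a class of functions have $\psi_2$-radius $\varrho$ and Talagrand functional $\gamma_2$ in the $\psi_2$ metric. For $n$ i.i.d. observations, with probability at least $1-e^{-t}$,
$$\sup_f\Big|\frac1n\sum_if^2(X^{(i)})-\mathbb Ef^2\Big|\le C\Big(\frac{\varrho\gamma_2}{\sqrt n}+\frac{\gamma_2^2}n+\varrho^2\sqrt{\frac tn}+\frac{\varrho^2t}n\Big).$$
In either stratum, $\langle\langle AX,f\rangle\rangle$ has $\psi_2$-norm at most $C\|\Gamma^{1/2}A^*f\|$. For the class indexed by $\|f\|\le1$, we thus have $\varrho\le C\sqrt u$. The majorizing measure theorem (Talagrand (2014)) gives $\gamma_2\le C\sqrt r$. Add the bounds for the two strata. $\square$

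Apply Lemma 3 with $A=G^{-1/2}$ and $t=N^{1/8}$. By (1) we may take
$$u=C\min(J,1/\eta)\le CN^{3/7},\qquad r=CJ\log(1/\eta). \tag{6}$$
Then $ur/N\le C(J/N)^{1/4}\log(N/J)\to0$ and $tu^2/N\to0$. So there are a deterministic sequence $\rho_N\to0$ and an event $\Omega$ such that
$$\pm\Xi\le\rho_NG\ \text{ on }\Omega,\qquad\mathbb P(\Omega^c)\le Ce^{-N^{1/8}}. \tag{7}$$
On $\Omega$, the operator $\hat\Gamma_q$ is regular. Since $\mathcal E\le\operatorname{tr}\Gamma\le CJ^\alpha$, the event $\Omega^c$ contributes $o(1/N)$ to any risk. We write $\mathbb E_\Omega$ for expectation restricted to $\Omega$.

Fix a small $\varepsilon>0$ and a scale $s\ge J^2/N$. A random self-adjoint operator $R$ is called *small* if, on $\Omega$,
$$|\langle R,\Delta\rangle|\le C\varepsilon\,\mathcal E(\Pi)+\xi\quad\text{for all }\Pi\in\mathcal P,$$
where $\xi\ge0$ and $\mathbb E_\Omega\,\xi\le C\varepsilon s$. A sum of boundedly many small operators is small. Small operators can be discarded by the following convexity argument.

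**Lemma 4.** *Let $R$ be small and $\tau_\pm=1\pm\sqrt\varepsilon$. Suppose that $\Gamma+\Psi+R$ and $\Gamma+\tau_\pm\Psi$ are regular on $\Omega$, with leading projectors $\hat\Pi$ and $\Pi(\tau_\pm)$. Then*
$$(1-C\sqrt\varepsilon)\,\mathbb E_\Omega\mathcal E(\Pi(\tau_-))-C\sqrt\varepsilon s\le\mathbb E_\Omega\mathcal E(\hat\Pi)\le(1+C\sqrt\varepsilon)\,\mathbb E_\Omega\mathcal E(\Pi(\tau_+))+C\sqrt\varepsilon s.$$

**Proof.** Write $\hat e=\mathcal E(\hat\Pi)$ and $e=\mathcal E(\Pi(\tau))$. Optimality of the two projectors gives
$$\hat e-e\le\langle\Psi+R,\hat\Pi-\Pi(\tau)\rangle,\qquad \tau\langle\Psi,\hat\Pi-\Pi(\tau)\rangle\le\hat e-e .$$
Hence
$$(\tau-1)(\hat e-e)\le\tau\langle R,\hat\Pi-\Pi(\tau)\rangle\le C\varepsilon(\hat e+e)+4\xi .$$
Take $\tau=\tau_\pm$, divide by $\sqrt\varepsilon$ and integrate. $\square$

From now on, choose $\delta\le\varepsilon$ so that $\sqrt\delta+\delta^{\alpha-1}\le\varepsilon^2$ and $v_\alpha-v_\alpha(\delta)\le\varepsilon$.

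Let $\Xi^\circ$ keep the entries of $\Xi$ in $\mathcal A\times\mathcal B$ and $\mathcal B\times\mathcal A$, and set the others to zero. For a symmetric matrix $B$ indexed by $\mathcal W$, let $e(B)=\sum_{j\in\mathcal W}g_jx_j$. Here $x_j$ is computed from a projector onto the first $m$ eigenvectors of $\operatorname{diag}(\lambda_j)_{j\in\mathcal W}+B$.

**Lemma 5.** *The operator $\Xi-\Xi^\circ$ is small. Let $B$ be deterministic and supported on $\mathcal W\times\mathcal W$, with $\|B\|_{op}\le c_1\delta$ for a sufficiently small constant $c_1$. For $\tau\in[1/2,2]$, the operator $\Gamma+\tau(\Xi^\circ+B)$ is regular on $\Omega$, and its leading projector satisfies*
$$\mathbb E_\Omega\mathcal E(\Pi(\tau))=\tau^2D(q)(v_\alpha+O(\varepsilon))\frac{J^2}N+\mathbb P(\Omega)\,e(\tau B).$$

**Proof.** On $\Omega$ we have $\pm\Xi^\circ\le\rho_NG$ and $\|\Xi^\circ\|_{op}\le C_\delta\rho_N$. This gives regularity. Smallness follows from Lemma 1(c), (5), (3) and the inequality $2\sqrt{\mathcal EU}\le\varepsilon\mathcal E+U/\varepsilon$.

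The operator is block diagonal with respect to $\mathcal W$ and its complement. The outer block has $J-m$ eigenvalues above $1+c\delta$, and all its other eigenvalues lie below $1-c\delta$. In the window block, the $m$-th eigenvalue is at least $1-2\|B\|_{op}$, and the $(m+1)$-th is at most $1+2\|B\|_{op}$. So $\Pi(\tau)$ splits into two blocks, and the window contributes $e(\tau B)$ to (4).

In the outer block only the coordinates in $\mathcal A\cup\mathcal B$ are perturbed. There the spectrum is bounded by $C_\delta$ and has a gap $c\delta$. The contour integral for the spectral projector gives the first-order term
$$\Delta_{jk}=\Delta_{kj}=\frac{\tau\,\Xi_{jk}}{\lambda_j-\lambda_k},\qquad(j,k)\in\mathcal A\times\mathcal B.$$
The remainder has Hilbert–Schmidt norm at most $C_\delta\|\Xi^\circ\|_{op}\|\Xi^\circ\|_{HS}$. By (4), the outer block contributes $(1+o(1))\tau^2\Upsilon$, where $\Upsilon=\sum_{\mathcal A\times\mathcal B}\Xi_{jk}^2/(\lambda_j-\lambda_k)$.

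Now
$$\mathbb E\Upsilon=\sum_{\mathcal A\times\mathcal B}\ell_{jk}\Big\{\frac{q^2}{N_1}\operatorname{Var}(Z_jZ_k\mid Y=1)+\frac{(1-q)^2}{N_0}\operatorname{Var}(Z_jZ_k\mid Y=0)\Big\},$$
and $\ell_{jk}\le C_\delta$ in this sum. The centered variable $\sum\ell_{jk}(Z_j^2Z_k^2-1)$ has variance at most $C_\delta J^3$, since terms with disjoint indices are independent. Its conditional means given $Y$ are therefore $O_\delta(J^{3/2})$. By Lemma 2, $\sum_{\mathcal A\times\mathcal B}(\mathbb E[Z_jZ_k\mid Y=i])^2\le C$. Hence
$$\mathbb E\Upsilon=(D(q)v_\alpha(\delta)+o(1))J^2/N .$$
Finally, $\mathbb E\Upsilon^2\le C_\delta J^4$, so restricting to $\Omega$ has a negligible effect. $\square$

The next lemma produces the constant $b_\alpha$. Its first step is the identity behind the inequality of Hoffman and Wielandt (1953).

**Lemma 6.** *If $\|B\|_{HS}\le\bar\kappa$ with $\bar\kappa>0$, then*
$$e(B)\le(1+C\delta)\,b_\alpha\bar\kappa^{4/3}J^{1/3}+C\bar\kappa^{2/3}J^{-1/3}.$$

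**Proof.** Let $\mu_1\ge\dots\ge\mu_{2m}$ and $\psi_i$ be the eigenvalues and eigenvectors of the perturbed window matrix. Put $y_j=(\lambda_j-\mu_m)_+$ for $j\le J$, and $y_j=(\mu_m-\lambda_j)_+$ for $j>J$. Keep only the terms with $i>m$ in the first case, and with $i\le m$ in the second. This gives
$$\|B\phi_j\|^2=\sum_i(\mu_i-\lambda_j)^2\langle\langle\psi_i,\phi_j\rangle\rangle^2\ge y_j^2x_j .$$
The $x_j$ have the same sum on the two halves of $\mathcal W$. We may therefore replace the level $1$ by $\mu_m$ in $e(B)$, which gives $e(B)\le\sum y_jx_j$. For $\nu>0$ and $f(y)=(|y|-\nu y^2)_+$, it follows that
$$e(B)\le\nu\bar\kappa^2+\sum_{j\in\mathcal W}f(\lambda_j-\mu_m).$$

On $\mathcal W$ we have $\lambda_j=(J/j)^\alpha+O(1/J)$. An interval of length $y$ thus contains at most $(1+C\delta)Jy/\alpha+C$ of these eigenvalues. Each superlevel set of $f$ consists of at most two intervals. Moreover, $\max f=1/(4\nu)$ and $\int f=1/(3\nu^2)$. Integrating over levels gives
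$$e(B)\le\nu\bar\kappa^2+(1+C\delta)\frac J{3\alpha\nu^2}+\frac C\nu .$$
Take $\nu=(2J/(3\alpha\bar\kappa^2))^{1/3}$. $\square$

**Proof of Theorem 1.** If $q=Q$, then $K=0$. Apply Lemmas 4 and 5 with $\Psi=\Xi^\circ$, and let $N\to\infty$ and then $\varepsilon\to0$. In the rest of the proof $q\ne Q$, so $s\ge cJ^{1/3}\to\infty$.

*Reduction to the window.* Let $K_{\mathcal W}$ be the compression of $K$ to $\mathcal W$. Fix $\theta\in(0,\varepsilon^4]$, sufficiently small compared with $\delta$. Split $K_{\mathcal W}=K'+K''$ spectrally, where $K'$ carries the eigenvalues of modulus at most $\theta$.

Then $\operatorname{rank}K''\le C/\theta^2$. By Lemma 2,
$$\|K'\|_{HS}^2=\langle K,K'\rangle\le\kappa\|K'\|_{HS}+C\theta,$$
and hence
$$\|K'\|_{HS}\le\kappa+C\sqrt\theta. \tag{8}$$

Since $\|\Delta\|_{op}\le1$, we have $|\langle\Gamma^{1/2}K''\Gamma^{1/2},\Delta\rangle|\le C/\theta^2=o(s)$.

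Outside $\mathcal W$ we have $\lambda_j\le C_\delta h_j$, and inside it $\lambda_j\le C$. For $\Pi\in\mathcal P$, Lemma 1(a) and (b) therefore give
$$|\langle\Gamma^{1/2}(K-K_{\mathcal W})\Gamma^{1/2},\Delta\rangle|\le C\Big(\sum_{(j,k)\notin\mathcal W^2}\lambda_j\lambda_k\Delta_{jk}^2\Big)^{1/2}\le C_\delta\sqrt{\mathcal E+s}\le\varepsilon(\mathcal E+s)+\frac{C_\delta}\varepsilon .$$
Thus $\hat\Gamma_q=\Gamma+\Xi^\circ+B+R$, where $B=\Gamma^{1/2}K'\Gamma^{1/2}$ and $R$ is small.

*Bounds valid for every outcome.* We have $\|B\|_{op}\le C\theta$ and, by (8), $\|B\|_{HS}\le\kappa+C\varepsilon$. Lemmas 4, 5 and 6 give the upper bound on the supremum, up to $C\sqrt\varepsilon s$. Lemmas 4 and 5, with $e(\tau_-B)\ge0$, give the bound on the infimum up to the same error.

*A least favourable outcome.* Let $\Lambda$ be diagonal, with entries $\lambda_j-1$ for $J-n<j\le J+n$ and zero elsewhere. For $n\asymp J^{2/3}$,
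$$\|\Lambda\|_{HS}^2\sim\frac{2\alpha^2n^3}{3J^2},\qquad\operatorname{tr}|\Lambda|\sim\frac{\alpha n^2}J,\qquad\|\Lambda\|_{op}\to0 .$$
Choose $n$ so that $\|\Lambda\|_{HS}\to\kappa_\varepsilon=(1-2\sqrt\varepsilon)\kappa$. Then $\operatorname{tr}|\Lambda|\sim b_\alpha\kappa_\varepsilon^{4/3}J^{1/3}$.

Put $A=-\Lambda/\|\Lambda\|_{HS}$, and take the threshold outcome of Lemma 2. Then $\langle K,A\rangle\ge\kappa-o(1)$. Also $|\langle K'',A\rangle|\le C\theta^{-2}\|A\|_{op}\to0$. Together with (8), this yields
$$\|K'-\kappa A\|_{HS}^2\le C\sqrt\theta+o(1).$$
Since $\lambda_j=1+O(\delta)$ on $\mathcal W$, we get $\|B-\kappa A\|_{HS}\le C\varepsilon$. By Lemma 1(a), $B-\kappa A$ is small. We may therefore apply Lemmas 4 and 5 with $\Psi=\Xi^\circ+\kappa A$.

We have $\tau_-\kappa/\|\Lambda\|_{HS}>1$. So adding $\tau_-\kappa A$ reverses the sign of $\lambda_j-1$ on exactly the $2n$ chosen indices. Hence $e(\tau_-\kappa A)=\operatorname{tr}|\Lambda|$, and the risk is at least
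$$v_\alpha D(q)J^2/N+b_\alpha\kappa^{4/3}J^{1/3}-C\sqrt\varepsilon s .$$
Let $\varepsilon\to0$. $\square$

**Proof of Corollary 1.** For $q=Q+t(H-Q)$ we have $D(q)=1+(D-1)(1-t)^2$ and $\kappa(q)=t\kappa(H)$. Also $J^{1/3}/(J^2/N)=(J/N^{3/5})^{-5/3}$. Insert these in Theorem 1. The limit in (ii) has negative derivative at $t=0$ and positive derivative at $t=1$, so its minimum is interior. $\square$

**Proof of Theorem 2.** The upper bound in (i) is contained in Theorem 1.

*Upper bound in (ii).* Take $s=J^2/N$. The definition of $a$ gives $a\to0$, $a^{-4}=o(s)$ and $\sqrt\eta\le a^3$.

Apply Lemma 3 to the pilot sample, with $A=(\Gamma+1)^{-1/2}$, $u=1$, $r=CJ$ and $t=N^{1/8}\le J$. Since $J/(aN)=o(\eta)$, we have
$$\pm(\tilde\Gamma-\Gamma)\le\sqrt\eta\,(\Gamma+1) \tag{9}$$
outside an event of probability $2e^{-N^{1/8}}$. We condition on a pilot sample satisfying (9).

The operators $\tilde\Gamma+1$ and $\Gamma+1$ are then comparable within a factor $2$. By the min-max principle, $|\tilde\lambda_j-\lambda_j|\le\sqrt\eta(1+\lambda_j)$. So $\tilde\Gamma\le C$ on the range of $V$. By (1), $|\tilde\Gamma-1|\ge ca(\tilde\Gamma+1)$ on the range of $F$. It follows that
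$$V\Gamma V\le CV,\qquad F\Gamma F\le2\Gamma+CV, \tag{10}$$
and that
$$F\Gamma F\le2F(\tilde\Gamma+1)F\le Ca^{-2}(\tilde\Gamma-1)(\Gamma+1)^{-1}(\tilde\Gamma-1)\le Ca^{-2}G. \tag{11}$$
The last step uses (9) in the form
$$\|(\Gamma+1)^{-1/2}(\tilde\Gamma-1)f\|\le\|(\Gamma+1)^{-1/2}(\Gamma-1)f\|+\sqrt\eta\,\|(\Gamma+1)^{1/2}f\|\le C\|G^{1/2}f\| .$$

Let $K$ correspond to $q=H$, and put $\Theta=\Xi_Q-\Xi_H$, computed from the remaining $(1-a)N$ curves. Then
$$\hat\Gamma_{\rm w}=\Gamma+\Xi_H+R_1+R_2,\qquad R_1=\Theta-F\Theta F,\qquad R_2=F\Gamma^{1/2}K\Gamma^{1/2}F .$$
We show that $R_1$ and $R_2$ are small.

By (11), Lemma 2 and Lemma 1(b), for $\Pi\in\mathcal P$,
$$|\langle R_2,\Delta\rangle|\le Ca^{-2}\|G^{1/2}\Delta G^{1/2}\|_{HS}\le\varepsilon(\mathcal E+s)+Ca^{-4}/\varepsilon .$$
So $R_2$ is small.

The numbers $V_{jj}$ lie in $[0,1]$ and sum to $2\lceil aJ\rceil$. By (1), this implies
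$$\sum_j\frac{V_{jj}}{h_j}\le CJ\log(1/\eta),\qquad\sum_jV_{jj}w_j\le C\sqrt a\,J .$$
With (10), the first inequality shows that (6) is also valid for $A=G^{-1/2}F$. By Lemma 3, we may choose $\Omega$ and $\rho_N$ in (7) so that (9), $\pm\Xi_H\le\rho_NG$ and $\pm R_1\le\rho_NG$ all hold on $\Omega$.

Next, $R_1=V\Theta+\Theta V-V\Theta V$. Conditionally on the pilot sample, (5) and (10) give
$$\mathbb E(R_1)_{jk}^2\le\frac CN(V_{jj}\lambda_k+\lambda_jV_{kk}+V_{jj}V_{kk}).$$
By (2), we obtain $\mathbb E\sum_{j\le J<k}(R_1)_{jk}^2/(\lambda_j-\lambda_k)\le C\sqrt a\,s$. So $R_1$ is small, by Lemma 1(c).

It remains to check regularity. We have $\Gamma+R_2=\Gamma-F\Gamma F+F\Gamma_HF$, which is at most $C(\Gamma+1)$ by (10). Choose $c\in(0,1)$ with $\Gamma_H\ge c\Gamma$. Since $F\Gamma F\le(1+c)\Gamma+(1+1/c)V\Gamma V$,
$$\Gamma+R_2\ge\Gamma-(1-c)F\Gamma F\ge c^2\Gamma-C .$$
Thus $\hat\Gamma_{\rm w}$ is regular on $\Omega$. Lemmas 4 and 5, with $\Psi=\Xi_H^\circ$ and $D(H)=1$, give $\mathcal R(\hat\Pi_{\rm w})\sim v_\alpha J^2/N$ uniformly on $\mathcal M$.

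*Lower bound in (i).* We use a van Trees argument (Gill and Levit (1995)) with a Haar prior on the eigenfunctions, following Wahl (2021). The additional ingredient is a random outcome mechanism that masks part of each rotation.

Rotate the first $\lfloor J/\delta\rfloor$ elements of a fixed basis by a Haar-distributed orthogonal matrix, and call the resulting basis $(\phi_j)$. Independently, draw i.i.d. variables $A_{jk}\sim\mathcal N(0,\sigma^2)$ for $(j,k)\in\mathcal A\times\mathcal B$, with $\sigma^2=1/(J\sqrt N)$. Since $J^2/N\to0$, we have $\sigma J\to0$ and $\sigma^{-2}=o(N)$. Set
$$W=\sum_{\mathcal A\times\mathcal B}A_{jk}Z_jZ_k,\qquad\mathbb P(Y=1\mid X)=Q+\beta\sin W,\qquad\beta=\tfrac12\min(Q,1-Q).$$
Given the parameters, $W$ has a symmetric law. Hence $\mathbb P(Y=1)=Q$ and the model belongs to $\mathcal M$. Stratum $i$ has density $1+\beta_i\sin W$ with respect to the Gaussian law, where $\beta_1=\beta/Q$ and $\beta_0=-\beta/(1-Q)$.

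Fix $(j,k)\in\mathcal A\times\mathcal B$. Consider the flow that rotates the pair $(\phi_j,\phi_k)$ with $\dot\phi_j=\phi_k$ and $\dot\phi_k=-\phi_j$, and shifts $A_{jk}$ at a constant speed $\chi$. It preserves the product of the Haar and Lebesgue measures.

At fixed $X$ we have $\dot Z_j=\sqrt{\lambda_k/\lambda_j}\,Z_k$ and $\dot Z_k=-\sqrt{\lambda_j/\lambda_k}\,Z_j$. The score of one observation from stratum $i$ is therefore
$$rZ_jZ_k+\frac{\beta_i\cos W}{1+\beta_i\sin W}\,\dot W,\qquad r=\frac{\lambda_j-\lambda_k}{\sqrt{\lambda_j\lambda_k}},$$
where
$$\dot W=\chi Z_jZ_k+\dot Z_j\sum_{l\in\mathcal B}A_{jl}Z_l+\dot Z_k\sum_{l\in\mathcal A}A_{lk}Z_l .$$
Here $r$ is bounded above and below by positive constants depending on $\delta$.

Under the prior and the Gaussian law, $\|W\|_{L^4}\le C_\delta\sigma J\to0$. The last two terms of $\dot W$ have $L^2$-norm at most $C_\delta\sigma\sqrt J\to0$. For bounded $\chi$, the mean square of the score is thus $(r+\beta_i\chi)^2+o(1)$, uniformly in $(j,k)$.

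Choose $\chi$ so that $r+\beta_1\chi=rQ/(HD)$. Because $Q\beta_1+(1-Q)\beta_0=0$, we then have $r+\beta_0\chi=r(1-Q)/((1-H)D)$. Given the parameters, the scores of the observations are independent and centered. The total score $S$, including that of the prior, therefore satisfies
$$\mathbb ES^2=N\big\{H(r+\beta_1\chi)^2+(1-H)(r+\beta_0\chi)^2+o(1)\big\}+\frac{\chi^2}{\sigma^2}=(1+o(1))\frac{Nr^2}D .$$

For any estimator $\hat\Pi$, the bounded quantity $\Delta_{jk}=\langle\langle\hat\Pi\phi_j,\phi_k\rangle\rangle$ has derivative $\hat\Pi_{kk}-\hat\Pi_{jj}=-(1-x_j-x_k)$ along the flow. Integration by parts gives
$$\mathbb E[\Delta_{jk}S]=1-\mathbb E(x_j+x_k).$$
By the Cauchy–Schwarz inequality,
$$\mathbb E\Delta_{jk}^2\ge\frac{1-2\,\mathbb E(x_j+x_k)}{\mathbb ES^2}.$$

Let $\bar{\mathcal R}$ be the Bayes risk of $\hat\Pi$. We have $(\lambda_j-\lambda_k)/r^2=\ell_{jk}\le C_\delta$. By (4), we also have $\sum_{j\in\mathcal A\cup\mathcal B}\mathbb Ex_j\le C_\delta\bar{\mathcal R}$. Summing over $\mathcal A\times\mathcal B$ and using (4) again,
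$$\bar{\mathcal R}\ge(Dv_\alpha(\delta)+o(1))\frac{J^2}N-C_\delta\frac JN\,\bar{\mathcal R}.$$
Let $N\to\infty$ and then $\delta\to0$.

*Lower bound in (ii).* Take $Y$ independent of $X$, and use only the Haar prior. Then $\mathbb ES^2=Nr^2$, and the same argument gives the bound with $1$ in place of $D$. It requires only $J/N\to0$. $\square$
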